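\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\e}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pw}[1]{|#1|_\times}
\renewcommand{\tilde}{\widetilde}

\title{Minimax Smoothness Estimation\\ with Product Weights and Rough Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singh, Du and P\'oczos defined Sobolev inner products, norms and distances of
densities on the $D$-dimensional torus through the product weight
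$\prod_j|z_j|^{2s}$, and conjectured that their estimator is minimax
rate-optimal. For $D\ge2$, smoothness in this sense leaves the marginals
unrestricted. We find the minimax mean squared error, up to constants, over
densities with bounded seminorm of known order $s'>s$ and bounded $L^r$ norm,
for every $r\in[1,\infty]$. For $r<2$ it is $n^{-1}+n^{-4(s'-s)/(2s'+1/r)}$ in
every dimension $D\ge2$. The one exception is $r=1$, $s'=2s+1/2$, where it is
$(\log n)^{D-1}/n$. For $r=1$, $D\ge3$ and $s'<2s+1/2$, every two-sample
U-statistic with a fixed bounded kernel loses a power of $\log n$ in estimating
the inner product, although the class is cut out by an ellipsoid. We remove this
loss using a cutoff with vanishing logarithmic moments and a data-dependent
decorrelation. It follows that the conjecture, with its original weights, is
false for every $D\ge2$ and $s>0$.
\end{abstract}

\section{Introduction}

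Quadratic functionals of densities serve as measures of roughness, as
similarities between distributions, and as test statistics. \citet{sdp} proposed
estimating such functionals by a weighted sum of products of empirical Fourier
coefficients, taken over a cube of frequencies. For quantities of order $s$ and
densities of smoothness $s'$ in $D$ dimensions, they stated the mean squared
error (MSE) rate
\begin{equation}
n^{-1}+n^{-\frac{8(s'-s)}{4s'+D}},
\label{eq:old}
\end{equation}
and they conjectured that their estimator is minimax rate-optimal for all $s$.

The rate \eqref{eq:old} is the familiar one for the radial weight $\|z\|^{2s}$,
and nothing below contradicts that theory. However, both the functional and the
smoothness class of \citet{sdp} are defined by the \emph{product} weight
$\prod_j|z_j|^{2s}$. For a positive integer $s$, the squared seminorm is then
$\int(\partial_1^s\cdots\partial_D^sp)^2$. This measures the $D$-way interaction
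in $p$ and ignores every function of fewer than $D$ variables. One is therefore
estimating the size of a smooth interaction in the presence of arbitrary
lower-order marginals. With additive Gaussian white noise, such a nuisance could
be projected away at no cost. For densities it sets the noise level, since a
marginal can put a constant fraction of the sample into a thin slab.

The {\bf aim of this paper} is to determine the cost of this nuisance. We take
$D\ge2$ and limit concentration only through a bound on $\|p\|_{L^r}$, so that
$r=1$ imposes no restriction. The parameters of the class are assumed known. Our
results are as follows.
\begin{enumerate}
\item We prove matching upper and lower bounds for all $0\le s<s'$ and
$1\le r\le\infty$ (Sections \ref{sec:upper} and \ref{sec:lower}). For $r<2$ the
elbow is at $s'=2s+\frac1{2r}$. The rate is then free of $D$, even in its
logarithms, except at the elbow for $r=1$.
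\item For $r=1$ and $s'<2s+\frac12$, we show that the best two-sample
U-statistic for the inner product behaves as if the sample size were
$n/(\log n)^{D-2}$. For $D\ge3$, optimal kernels must thus depend on the data
(Section \ref{sec:lower}).
\item We show that the estimator of \citet{sdp}, however tuned, is polynomially
suboptimal when $0<s<s'<(D+1)s+D/4$. For $D\ge3$ and $s'<2s+D/4$, the rate
\eqref{eq:old} can itself be improved polynomially (Section \ref{sec:lower}).
\item We obtain the optimal rates for the unsquared distance and for two-sample
testing in this distance (Section \ref{sec:testing}).
\end{enumerate}

\section{Problem setup and notation}
\label{sec:setup}

Fix $D\ge2$. Let $\X=[-\pi,\pi]^D$, viewed as a torus. Integrals, densities and
convolutions refer to the uniform probability measure, and
$\tilde f(z)=\int f(x)e^{-i\langle z,x\rangle}dx$. Write $\Z_*=\Z\setminus\{0\}$
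and $\pw z=\prod_j|z_j|$. For $s\ge0$, set
\[
\langle p,q\rangle_{H^s}=\sum_{z\in\Z_*^D}\pw z^{2s}\,\tilde p(z)\overline{\tilde q(z)},
\qquad \|p\|_{H^s}^2=\langle p,p\rangle_{H^s}.
\]
We use the same notation in other dimensions. For $s>0$ this is the definition
of \citet{sdp}.\footnote{At $s=0$ they also include frequencies with a zero
coordinate. We omit these, because a bound on $\|p\|_{H^{s'}}$ says nothing about
them. Our statements about their estimator are made only for $s>0$.}
For $s'>s$, $r\in[1,\infty]$, $L>0$ and $B>1$, let
\[
\Pc_r=\{p\text{ a probability density on }\X:\ \|p\|_{H^{s'}}\le L,\ \|p\|_{L^r}\le B\}.
\]
Thus $\Pc_1$ contains all densities in the Sobolev ball. Every density used in
our lower bounds is a bounded function, so adding the qualitative requirement
$p\in L^2$ would change no result. Constants in $\lesssim$, $\gtrsim$ and
$\asymp$ depend only on $D,s,s',r,L,B$, and $n$ is assumed larger than such a
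constant.

We observe independent IID samples $X_1,\dots,X_n\sim p$ and
$Y_1,\dots,Y_n\sim q$. By a \emph{Sobolev quantity} $S(p,q)$ we mean any of
$\langle p,q\rangle_{H^s}$, $\|p\|_{H^s}^2$ and $\|p-q\|_{H^s}^2$. Its minimax
risk is
\[
\mathcal R_n=\inf_{\hat S}\sup_{p,q\in\Pc_r}\E\big[(\hat S-S(p,q))^2\big].
\]
An upper bound for the inner product transfers to the other two quantities by
sample splitting and expanding the square. A lower bound for $\|p\|_{H^s}^2$ from
$2n$ observations transfers to all three, by taking $q=p$ or $q=1$.

The rates will be expressed through
\begin{equation}
N_n=\begin{cases}
n^{1/(2s'+1/r)},&1\le r<2,\\
\big(n^2/(\log n)^{D-1}\big)^{1/(4s'+1)},&2\le r\le\infty,
\end{cases}
\qquad \e_n=N_n^{2(s-s')}.
\label{eq:N}
\end{equation}
We call $r=1$, $s'=2s+\frac12$ the \emph{critical case}.

\section{Related work}

The elbow between parametric and nonparametric rates goes back to \citet{br};
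see also \citet{bm}. \citet{dn} studied quadratic estimators in Gaussian noise,
and \citet{laurent} treated bounded densities in general ellipsoids. The closest
successor of \citet{sdp} is \citet{ssp}. It gives upper bounds for general
Fourier weights in terms of $\|p\|_{L^2}\|q\|_{L^2}$, and lower bounds that match
\eqref{eq:old} for radial weights under a growth condition. Product weights in
Gaussian noise were studied by \citet{ist}.

\begin{table}[h]
\centering
{\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
Setting & MSE below the elbow & Elbow\\
\hline
Radial weights (earlier work) & $n^{-8(s'-s)/(4s'+D)}$ & $2s+D/4$\\
\hline
Product weights, $r\ge2$ & $\big((\log n)^{D-1}/n^2\big)^{4(s'-s)/(4s'+1)}$ & $2s+1/4$\\
\hline
Product weights, $1\le r<2$ & $n^{-4(s'-s)/(2s'+1/r)}$ & $2s+1/(2r)$\\
\hline
U-statistics only, $r=1$ & $\big((\log n)^{D-2}/n\big)^{4(s'-s)/(2s'+1)}$ & $2s+1/2$\\
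\hline
\end{tabular}}
\caption{Nonparametric rates for Sobolev inner products. The last three rows are
proved here for $D\ge2$.}
\label{tab:rates}
\end{table}

The second row of Table \ref{tab:rates} is what these works lead one to expect.
It needs only standard methods, and we include it for completeness. The new
phenomena occur for $r<2$, where $L^2$ norms are unbounded over the class and the
bounds just cited give no uniform guarantee. Rates depending on an integrability
exponent also arise for $L^p$ norms over Nikolskii classes \citep{gl}.
Suboptimality of quadratic estimators was shown by \citet{cl} in Gaussian noise,
for parameter sets that are not quadratically convex. Here it is caused by the
dependence of the noise on the density.

We borrow several ideas. Truncation to a hyperbolic cross is classical in
approximation theory \citep{dtu}. Lemma \ref{lem:kernel} is related by duality to
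Temlyakov's Nikolskii-type inequalities for hyperbolic crosses, surveyed there.
Its proof uses the Mellin transform, as in the divisor problem
\citep[Chapter 12]{titchmarsh}. Regularized inverse covariances are used in
kernel two-sample tests by \citet{hbm} and \citet{hsl}, and \citet{sdp}
decorrelate their test statistic to calibrate it. Our minimax lower bounds use
Le Cam's method and Ingster's random-sign mixtures \citep{tsybakov,is}.

\section{Motivation and construction of the estimators}
\label{sec:estimator}

Omitting a frequency $z$ costs a bias of order $\pw z^{2(s-s')}$. This suggests
keeping the hyperbolic cross $\{\pw z\le N\}$, which has about
$N(\log N)^{D-1}$ elements. With a sharp cutoff, this logarithm appears in the
height of the kernel, and for concentrated densities the height governs the
variance. We cancel it by placing weights of both signs just outside the cross.

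For $\alpha>-1$, fix a smooth function $\chi_\alpha:[0,\infty)\to\R$ that equals
$1$ on $[0,1]$, vanishes on $[2,\infty)$, and satisfies
\begin{equation}
\int_0^\infty t^\alpha(\log t)^j\chi_\alpha(t)\,dt=0,\qquad j=0,\dots,D-1.
\label{eq:moments}
\end{equation}
The functions $t^\alpha(\log t)^j$ are linearly independent on $(1,2)$, so any
smooth cutoff can be corrected inside $(1,2)$ to meet \eqref{eq:moments}. For
$N\ge2$, define the real, even trigonometric polynomial
\[
K_\alpha(x)=\sum_{z\in\Z_*^D}\pw z^\alpha\,\chi_\alpha(\pw z/N)\,e^{i\langle z,x\rangle}.
\]

\begin{lemma}
{\bf (Kernel bound)}
If $0<\beta\le1$ and $\alpha+\beta>0$, then for all $x\in\X$,
\[
|K_\alpha(x)|\le C_{\alpha,\beta,D}\,N^{\alpha+\beta}\prod_{j=1}^D|x_j|^{\beta-1}.
\]
In particular, $\sup_x|K_\alpha(x)|\le C_{\alpha,1,D}N^{\alpha+1}$.
\label{lem:kernel}
\end{lemma}

The proof is in Appendix \ref{app:kernel}. Writing $\hat p,\hat q$ for the
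empirical Fourier coefficients, our {\bf first estimator} is
\[
\hat S_N=\sum_{z\in\Z_*^D}\pw z^{2s}\chi_{2s}(\pw z/N)\,\hat p(z)\overline{\hat q(z)}
=\frac1{n^2}\sum_{i,j=1}^nK_{2s}(X_i-Y_j).
\]

For the second estimator we pass to matrix form. Let
$\F=\{z\in\Z_*^D:\pw z\le2N\}$. Put $e_z(x)=\sqrt2\cos\langle z,x\rangle$ if
$z_1>0$, and $e_z(x)=\sqrt2\sin\langle z,x\rangle$ if $z_1<0$. With indices
$z\in\F$, define
\[
\Phi(x)=\big(\pw z^{s'}e_z(x)\big)_z,\quad
Q=\diag\big(\pw z^{2(s-s')}\big),\quad
A_0=\diag\big(\pw z^{2(s-s')}\chi_{2s}(\pw z/N)\big).
\]
Then $\Phi(x)^TA_0\Phi(y)=K_{2s}(x-y)$. The vector $\theta_p=\E_p[\Phi(X)]$ has
Euclidean norm $|\theta_p|\le L$, and $\theta_p^TQ\theta_q$ is the part of
$\langle p,q\rangle_{H^s}$ coming from $\F$. For a probability measure $\nu$ on
$\X$, let
\begin{equation}
\Gamma_\nu=\frac1n\int\Phi\Phi^T\,d\nu,\qquad
A_\nu=(I+\Gamma_\nu)^{-1}A_0(I+\Gamma_\nu)^{-1}.
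\label{eq:A}
\end{equation}
Let $\hat\nu$ be the pooled empirical measure of the first $\lfloor n/2\rfloor$
points of each sample. Let $\overline\Phi_X,\overline\Phi_Y$ be the averages of
$\Phi$ over the remaining points. Our {\bf decorrelated estimator} is
\[
\hat T_N=\overline\Phi_X^{\,T}A_{\hat\nu}\,\overline\Phi_Y.
\]
It damps directions in which the sampling noise is larger than any signal the
Sobolev ball allows. Lemma \ref{lem:kernel} will show that this increases the
bias bound by only a constant factor, whatever $\hat\nu$ is.

\section{Finite sample bounds}
\label{sec:upper}

The weights of $\hat S_N$ are exact for $\pw z\le N$. Hence Cauchy--Schwarz
gives
\begin{equation}
\big|\E[\hat S_N]-\langle p,q\rangle_{H^s}\big|\le(1+\|\chi_{2s}\|_\infty)L^2N^{2(s-s')}.
\label{eq:bias}
\end{equation}
The marginals enter through the variance.

\begin{theorem}
{\bf (Variance bound)}
Let $1\le r\le2$ and $\gamma=4s-2s'+1/r$. For $p,q\in\Pc_r$ and $N\ge2$,
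\[
\Var[\hat S_N]\lesssim\frac{N^{4s+2/r}(\log N)^{(D-1)1_{\{r=2\}}}}{n^2}+\frac{V_N}n,
\qquad
V_N=\begin{cases}
1+N^\gamma,&r>1,\\
1,&r=1,\ \gamma<0,\\
(\log N)^{D-1},&r=1,\ \gamma=0,\\
N^\gamma(\log N)^{D-2},&r=1,\ \gamma>0.
\end{cases}
\]
\label{thm:variance}
\end{theorem}

Decorrelation removes the logarithm in the last case.

\begin{theorem}
{\bf (Error of the decorrelated estimator)}
Let $r=1$, $s'<2s+\frac12$ and $N=N_n$. For all $p,q\in\Pc_1$,
\[
\E\big[(\hat T_N-\langle p,q\rangle_{H^s})^2\big]\lesssim\e_n^2=n^{-\frac{4(s'-s)}{2s'+1}}.
\]
\label{thm:decor}
\end{theorem}

These theorems are proved in Appendices \ref{app:variance} and \ref{app:decor}.
At $N=N_n$, the squared bias and the first variance term are both $O(\e_n^2)$.
Also $N^{2s'+1/r}\le n$ for $r\le2$, so $N^\gamma/n\le\e_n^2$. In the critical
case $\e_n^2=1/n$. Since $\Pc_r\subseteq\Pc_2$ for $r>2$, we obtain:

\begin{corollary}
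{\bf (Mean squared error bound)}
For $D\ge2$, $0\le s<s'$, $1\le r\le\infty$ and each Sobolev quantity,
$\mathcal R_n\lesssim(\log n)^{D-1}/n$ in the critical case, and
$\mathcal R_n\lesssim n^{-1}+\e_n^2$ otherwise.
\label{cor:upper}
\end{corollary}

\section{Lower bounds}
\label{sec:lower}

Our main theorem states that Corollary \ref{cor:upper} is sharp throughout.

\begin{theorem}
{\bf (Minimax rate)}
Let $D\ge2$, $0\le s<s'$, $L>0$ and $B>1$. For each Sobolev quantity,
\[
\mathcal R_n\asymp
\begin{cases}
(\log n)^{D-1}/n,&r=1\text{ and }s'=2s+\frac12,\\[2pt]
n^{-1}+n^{-\frac{4(s'-s)}{2s'+1/r}},&\text{all other cases with }1\le r<2,\\[2pt]
n^{-1}+\big((\log n)^{D-1}/n^2\big)^{\frac{4(s'-s)}{4s'+1}},&2\le r\le\infty.
\end{cases}
\]
\label{thm:minimax}
\end{theorem}

For $r\ge2$, the hardest perturbations are spread over the whole cross. For
$r<2$, one perturbation suffices, hidden in a slab on which a marginal is large.
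The next theorem shows that no choice of a fixed kernel can replace the
decorrelation step.

\begin{theorem}
{\bf (Rate of the best U-statistic)}
Let $D\ge2$ and $s<s'<2s+\frac12$. With the infimum over bounded measurable
$K:\X^2\to\R$, which may depend on $n$ and on the class,
\[
\inf_K\sup_{p,q\in\Pc_1}\E\Big[\Big(\frac1{n^2}\sum_{i,j}K(X_i,Y_j)-\langle p,q\rangle_{H^s}\Big)^2\Big]
\asymp\Big(\frac{(\log n)^{D-2}}n\Big)^{\frac{4(s'-s)}{2s'+1}}.
\]
\label{thm:ustat}
\end{theorem}

Both proofs are in Appendix \ref{app:lower}. We now turn to the estimator of
\citet{sdp}, which for $s>0$ is
$\hat S^{\square}_Z=\sum_{\|z\|_\infty\le Z}\pw z^{2s}\hat p(z)\overline{\hat q(z)}$.

\begin{theorem}
{\bf (Truncation to a cube)}
Let $D\ge2$, $0<s<s'$ and $1\le r\le\infty$. For every integer $Z\ge0$,
\[
\sup_{p,q\in\Pc_r}\E\big[(\hat S^\square_Z-\langle p,q\rangle_{H^s})^2\big]
\gtrsim n^{-\frac{8(s'-s)}{4s'+D+4s(D-1)}}.
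\]
If $s'<(D+1)s+D/4$, this exceeds $\mathcal R_n$ by a positive power of $n$.
\label{thm:cube}
\end{theorem}

\begin{proof}
At $p=q=1$, orthogonality shows that the variance is
$n^{-2}(2\sum_{k=1}^Zk^{4s})^D\gtrsim Z^{D(4s+1)}/n^2$. Next take
$z=(Z+1,1,\dots,1)$ and $p=q=1+c(Z+1)^{-s'}\cos\langle z,x\rangle$, with $c$ a
small constant. The estimator has mean zero, so its squared bias is of order
$(Z+1)^{4(s-s')}$. Minimizing the larger of the two bounds over $Z$ gives the
first claim. The exponent has absolute value below $1$ exactly when
$s'<(D+1)s+D/4$. Its denominator exceeds $4s'+2\ge4s'+2/\min\{r,2\}$, so the
second claim follows from Corollary \ref{cor:upper}.
\end{proof}

This disproves the conjecture for the product weights. The first step also shows
that the factor $Z^{4s+D}$ in Theorem 2 of \citet{sdp} is too small for these
weights when $D\ge2$ and $s>0$. Their proof evaluates the sum of squared weights
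over the cube with the growth that radial weights would have.

\section{Parameter selection and statistical/computational trade-off}

{\bf Choice of $N$:} For $r<2$, the choice $N=n^{1/(4s+2/r)}$ does not involve
$s'$. By \eqref{eq:bias} and Theorem \ref{thm:variance}, it gives $\hat S_N$ an
MSE of order $1/n$ whenever $s'>2s+\frac1{2r}$. Below this threshold our optimal
tuning uses $s'$.

{\bf Cost:} Computing $\hat S_N$ takes $O(n|\F|)$ operations, where
$|\F|\asymp N(\log N)^{D-1}$. With time $n^{1+\theta}$, the squared bias is thus
at most $n^{-4\theta(s'-s)}$ up to logarithms, compared with
$n^{-4\theta(s'-s)/D}$ for the cube. The estimator $\hat T_N$ takes
$O(n|\F|^2+|\F|^3)$ operations. We need it only when $r=1$, $D\ge3$ and
$s'<2s+\frac12$.

\section{Connections to two-sample testing}
\label{sec:testing}

For testing, accuracy near $\|p-q\|_{H^s}=0$ is what matters. This is measured by
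the risk for the unsquared distance, which has no elbow.

\begin{theorem}
{\bf (Distance estimation and testing)}
Let $D\ge2$, $0\le s<s'$ and $1\le r\le\infty$. Then
\[
\inf_{\hat\delta}\sup_{p,q\in\Pc_r}\E\big[(\hat\delta-\|p-q\|_{H^s})^2\big]\asymp\e_n.
\]
For fixed $\eta\in(0,1)$, the smallest $\rho$ for which $p=q$ can be tested
against $\|p-q\|_{H^s}\ge\rho$ over $\Pc_r$, with the two worst-case error
probabilities summing to at most $\eta$, is of order $\sqrt{\e_n}$. Here the
constants also depend on $\eta$.
\label{thm:distance}
\end{theorem}

The proof is in Appendix \ref{app:distance}. The test remains valid under the
larger null hypothesis $\|p-q\|_{H^s}=0$, which allows the marginals to differ.

\section{Conclusions and future work}

For product weights, the exponent of the minimax rate depends on how strongly
the marginals may concentrate, and it is the same for all $D\ge2$. With
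unrestricted marginals, $D\ge3$ and low smoothness, the exact rate is out of
reach of fixed two-sample kernels. We have not studied adaptation to unknown $s'$
or $r$. Our constants also depend on $D$, and their growth would have to be
understood before the results could be used when $D$ increases with $n$.

\appendix

\section{Proof of Kernel Bound}
\label{app:kernel}

Since $\alpha+\beta>0$, the function $v\mapsto e^{(\alpha+\beta)v}\chi_\alpha(e^v)$
is a Schwartz function on $\R$. So is its Fourier transform
$w(\tau)=\int_0^\infty t^{\alpha+\beta-1+i\tau}\chi_\alpha(t)\,dt$. By inversion,
$t^\alpha\chi_\alpha(t)=\frac1{2\pi}\int_\R w(\tau)t^{-\beta-i\tau}d\tau$. We put
$t=\pw z/N$ and sum over $z\in\Z_*^D$ with $\|z\|_\infty\le M:=\lfloor2N\rfloor$,
a set containing $\F$. The sum factorizes:
\begin{equation}
K_\alpha(x)=\frac{N^{\alpha+\beta}}{2\pi}\int_\R w(\tau)N^{i\tau}\prod_{j=1}^Db_\tau(x_j)\,d\tau,
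\qquad b_\tau(y)=2\sum_{k=1}^Mk^{-\beta-i\tau}\cos ky.
\label{eq:mellin}
\end{equation}
Let $0<|y|\le\pi$ and $k_0=\min\{M,\lceil1/|y|\rceil\}$. Sums of $\cos ky$ over
intervals of integers are at most $\pi/|y|$ in modulus. If $k_0<M$, summation by
parts therefore bounds the contribution of $k>k_0$ to $b_\tau(y)$ by a constant
times
\[
|y|^{-1}(1+|\tau|)k_0^{-\beta}\le(1+|\tau|)|y|^{\beta-1}.
\]

{\bf If $\beta<1$,} the other terms contribute at most
$2\sum_{k\le k_0}k^{-\beta}\lesssim|y|^{\beta-1}$. The claim follows from
\eqref{eq:mellin} and the rapid decay of $w$.

{\bf If $\beta=1$,} replacing $\cos ky$ by $1$ for $k\le k_0$ costs at most
$2k_0|y|\lesssim1$. The sum $\sum_{k\le k_0}k^{-1-i\tau}$ differs by $O(1+|\tau|)$
from $\int_1^{k_0}t^{-1-i\tau}dt$, whose modulus is at most $2/|\tau|$. Thus
\[
|b_\tau(y)|\lesssim|\tau|^{-1}+1+|\tau|.
\]
By \eqref{eq:moments}, $w(\tau)=O(|\tau|^D)$ near $0$. Hence
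$\int|w(\tau)|(|\tau|^{-1}+1+|\tau|)^Dd\tau<\infty$. This proves the bound when
all $x_j\ne0$, and continuity gives it everywhere. \qed

\section{Proof of Variance Bound}
\label{app:variance}

We use three standard facts. First, the divisor estimate
$\#\{z\in\Z_*^d:\pw z\le N\}\asymp N(\log2N)^{d-1}$ and partial summation give,
for $N\ge1$,
\begin{equation}
\sum_{z\in\Z_*^d,\ \pw z\le N}\pw z^\alpha\asymp
\begin{cases}
N^{\alpha+1}(\log2N)^{d-1},&\alpha>-1,\\
(\log2N)^d,&\alpha=-1,\\
1,&\alpha<-1.
\end{cases}
\label{eq:count}
\end{equation}
Let $r'=r/(r-1)$. On the circle, the multiplier $|k|^{-1/(2r)}1_{\{k\ne0\}}$ maps
$L^2$ to $L^{2r'}$ for $1<r\le2$ (Sobolev embedding). Convolution with
$|y|^{2/r-2}$ maps $L^r$ to $L^{r'}$ for $1<r<2$ (Hardy--Littlewood--Sobolev).
These are the periodic forms of the results in \citet[Chapter V]{stein}. By
Minkowski's integral inequality, a bound from $L^a$ to $L^b$ with $a\le b$ passes
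to tensor powers. So, for $h$ with spectrum in $\Z_*^D$ and for $f\ge0$,
\begin{align}
\|h\|_{L^{2r'}}&\lesssim\|h\|_{H^{1/(2r)}},&&1<r\le2,\label{eq:sob}\\
\iint f(x)f(y)\prod_j|x_j-y_j|^{2/r-2}\,dx\,dy&\lesssim\|f\|_{L^r}^2,&&1<r<2,\label{eq:hls}
\end{align}
where distances are taken on the circle.

Put $m=(p+q)/2\in\Pc_r$ and $\Gamma=\Gamma_m$. Suppose $u,v$ are independent
random vectors with means $\theta,\theta'$ and covariances
$\Sigma_u,\Sigma_v\preceq C\Gamma$. For symmetric $A$,
\begin{align}
\Var[u^TAv]&=\theta^TA\Sigma_vA\theta+\theta'^TA\Sigma_uA\theta'+\tr(A\Sigma_uA\Sigma_v)\notag\\
&\lesssim\theta^TA\Gamma A\theta+\theta'^TA\Gamma A\theta'+\tr(A\Gamma A\Gamma).
\label{eq:var}
\end{align}
This applies to averages of $\Phi$ over a constant fraction of either sample.
With $A=A_0$ and $K=K_{2s}$, it reads
\[
\Var[\hat S_N]\lesssim\frac1n\int\big((K*p)^2+(K*q)^2\big)m+\frac1{n^2}\iint K(x-y)^2m(x)m(y)\,dx\,dy.
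\]

{\bf The double integral.} For $r=1$ it is at most
$\|K\|_\infty^2\lesssim N^{4s+2}$. For $1<r<2$, Lemma \ref{lem:kernel} with
$\beta=1/r$ and \eqref{eq:hls} bound it by a constant times $N^{4s+2/r}$. For
$r=2$, Young's inequality and \eqref{eq:count} bound it by
$\|K\|_{L^2}^2\|m\|_{L^2}^2\lesssim N^{4s+1}(\log N)^{D-1}$.

{\bf The single integral for $r>1$.} By symmetry it suffices to treat $h=K*q$.
H\"older's inequality and \eqref{eq:sob} give
\begin{equation}
\int h^2m\le B\|h\|_{L^{2r'}}^2\lesssim\sum_{z\in\F}\pw z^{4s+1/r}|\tilde q(z)|^2\lesssim1+N^\gamma.
\label{eq:linear}
\end{equation}

{\bf The single integral for $r=1$.} Let $E_J$ average over the coordinates in
$J\subseteq\{1,\dots,D\}$. The function $m^\circ=\sum_J(-1)^{|J|}E_Jm$ is the part
of $m$ with spectrum in $\Z_*^D$, so $\|m^\circ\|_{L^2}\le L$. By \eqref{eq:sob}
with $r=2$,
\[
\Big|\int h^2m^\circ\Big|\le L\|h\|_{L^4}^2\lesssim1+N^{\gamma-1/2}\lesssim V_N.
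\]
It remains to bound $\int h^2E_Jm$ for $J\ne\emptyset$. Suppose, after
relabeling, that $D\in J$. Then $E_Jm$ is a probability density not depending on
$x_D$, so $\int h^2E_Jm\le\sup E_{\{D\}}(h^2)$. Write $z=(w,k)$ with
$w\in\Z_*^{D-1}$. Parseval's identity in $x_D$ and Cauchy--Schwarz in $w$ give
\[
E_{\{D\}}(h^2)\le\sum_{k\ne0}\Big(\sum_w|\tilde h(w,k)|\Big)^2
\lesssim\|q\|_{H^{s'}}^2\max_{k\ne0}\sum_{\pw w\le2N/|k|}(|k|\pw w)^{\gamma-1}.
\]
By \eqref{eq:count} with $d=D-1$, the maximum is $O(V_N)$ for each sign of
$\gamma$. \qed

\section{Analysis of the Decorrelated Estimator}
\label{app:decor}

In this section $r=1$, $N^{2s'+1}=n$ and $\e=\e_n$. We write $\|\cdot\|$ and
$\|\cdot\|_F$ for the operator and Frobenius norms. The main step is
deterministic.

\begin{lemma}
Let $\nu$ be any probability measure on $\X$, and let $A=A_\nu$. Uniformly in
$\nu$ and $\theta\in\R^\F$,
\begin{gather}
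\|\Gamma_\nu^{1/2}A\Gamma_\nu^{1/2}\|_F\lesssim\e,\qquad
\|Q^{-1/2}AQ^{-1/2}\|\lesssim1,\label{eq:d1}\\
\|\Gamma_\nu^{1/2}AQ^{-1/2}\|\lesssim\sqrt\e,\qquad
|\theta^T(A-Q)\theta|\lesssim\sqrt\e\,|\theta|\,|Q^{1/2}\theta|.\label{eq:d2}
\end{gather}
If $s'<2s+\frac12$, then also
\begin{equation}
\|A-Q\|\lesssim\e,\qquad\|\Gamma_\nu^{1/2}A\|\lesssim\e.
\label{eq:d3}
\end{equation}
\label{lem:matrix}
\end{lemma}

\begin{proof}
By construction, $\|Q^{-1}\|\lesssim1/\e$, $\|A_0-Q\|\lesssim\e$, and
$A_0=Q^{1/2}\Xi Q^{1/2}$ with $\|\Xi\|\lesssim1$. Let $R=(I+\Gamma_\nu)^{-1}$ and
$G=I-R$. Both are positive semidefinite contractions commuting with $\Gamma_\nu$,
and
\begin{equation}
G^{1/2}=R^{1/2}\Gamma_\nu^{1/2},\qquad
\Gamma_\nu^{1/2}R=R^{1/2}G^{1/2},\qquad
A_0-A=GA_0+RA_0G.
\label{eq:alg}
\end{equation}
For any symmetric matrix $W$,
\begin{equation}
\|\Gamma_\nu^{1/2}W\Gamma_\nu^{1/2}\|_F^2=\frac1{n^2}\iint\big(\Phi(x)^TW\Phi(y)\big)^2d\nu(x)\,d\nu(y).
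\label{eq:hs}
\end{equation}
Lemma \ref{lem:kernel} thus gives
$\|\Gamma_\nu^{1/2}A_0\Gamma_\nu^{1/2}\|_F\lesssim N^{2s+1}/n=\e$. Multiplying by
$R$ on both sides proves the first bound in \eqref{eq:d1}. It also follows that
\[
\|G^{1/2}Q^{1/2}\|^2=\|G^{1/2}QG^{1/2}\|\le\|\Gamma_\nu^{1/2}A_0\Gamma_\nu^{1/2}\|+\|Q-A_0\|\lesssim\e.
\]
Hence $P:=Q^{1/2}RQ^{-1/2}=I-Q^{1/2}GQ^{-1/2}$ has $\|P\|\lesssim1$. The next two
bounds follow from
\[
Q^{-1/2}AQ^{-1/2}=P^T\Xi P,\qquad
\Gamma_\nu^{1/2}AQ^{-1/2}=R^{1/2}(G^{1/2}Q^{1/2})\Xi P.
\]
By \eqref{eq:alg},
\[
|\theta^T(A_0-A)\theta|\lesssim|Q^{1/2}G\theta|\big(|Q^{1/2}\theta|+|PQ^{1/2}\theta|\big)
\lesssim\sqrt\e\,|\theta|\,|Q^{1/2}\theta|.
\]
The same bound holds for $\theta^T(A_0-Q)\theta$, because
$\sqrt\e|\theta|\lesssim|Q^{1/2}\theta|$. This completes \eqref{eq:d2}.

Now suppose $\alpha:=4s-2s'>-1$. We apply the kernel bound a second time, to an
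approximation of $Q^2$. Let $A_1=\diag(\pw z^{4(s-s')}\chi_\alpha(\pw z/N))$. Then
$\|A_1-Q^2\|\lesssim\e^2$ and $\Phi(x)^TA_1\Phi(y)=K_\alpha(x-y)$. Since
$N^{\alpha+1}/n=\e^2$, Lemma \ref{lem:kernel} and \eqref{eq:hs} yield
\[
\|G^{1/2}Q\|^2=\|G^{1/2}Q^2G^{1/2}\|\le\|\Gamma_\nu^{1/2}A_1\Gamma_\nu^{1/2}\|+\|Q^2-A_1\|\lesssim\e^2.
\]
Therefore $\|G^{1/2}A_0\|\lesssim\e$. Both bounds in \eqref{eq:d3} now follow
from \eqref{eq:alg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:decor}]
Write $A=A_{\hat\nu}$, $\hat\Gamma=\Gamma_{\hat\nu}$, $\Gamma=\Gamma_m$,
$\Delta=\Gamma-\hat\Gamma$ and $\ell=(\log n)^{D-1}$. Lemma \ref{lem:matrix}
applies to $\hat\nu$, and we transfer its bounds to $\Gamma$. By
\eqref{eq:count}, for all $x$,
\[
|Q^{1/2}\Phi(x)|^2=\sum_{z\in\F}\pw z^{2s}\lesssim n\e\ell,\qquad
|Q\Phi(x)|^2=\sum_{z\in\F}\pw z^{4s-2s'}\lesssim n\e^2\ell.
\]
In particular, $\|Q^{1/2}(\Gamma+\hat\Gamma)Q^{1/2}\|_F\lesssim\e\ell$. The matrix
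$\hat\Gamma$ has mean $\Gamma$ and is an average of order $n$ independent terms.
Computing second moments gives
\begin{equation}
\E\|Q^{1/2}\Delta Q^{1/2}\|_F\lesssim\e\ell/\sqrt n,\qquad
\E\|Q\Delta Q\|_F\lesssim\e^2\ell/\sqrt n.
\label{eq:pilot}
\end{equation}
We have $\tr(A\Gamma A\Gamma)=\tr(A\hat\Gamma A\hat\Gamma)+\tr(A\Delta A(\Gamma+\hat\Gamma))$.
Using both parts of \eqref{eq:d1},
\begin{equation}
\E\tr(A\Gamma A\Gamma)\lesssim\e^2+\e^2\ell^2/\sqrt n\lesssim\e^2.
\label{eq:trace}
\end{equation}
The first bound in \eqref{eq:pilot}, and hence \eqref{eq:trace}, hold for every
$s'>s$.

By \eqref{eq:d3}, $\|Q^{-1}A\|\lesssim1$, and so
\[
\E\|A\Gamma A\|\lesssim\E\|\hat\Gamma^{1/2}A\|^2+\E\|Q\Delta Q\|_F\lesssim\e^2.
\]
Condition on $\hat\nu$. The bias of $\hat T_N$ is at most
$L^2\|A-Q\|+L^2\e\lesssim\e$ in modulus, where the second term accounts for
frequencies outside $\F$. By \eqref{eq:var}, the conditional variance is at most
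a constant times $\|A\Gamma A\|+\tr(A\Gamma A\Gamma)$. Its expectation is
$O(\e^2)$.
\end{proof}

\section{Proofs of Lower Bounds}
\label{app:lower}

Write $x=(y,x_D)$ with $y\in[-\pi,\pi]^{D-1}$. Two functions of $y$ will be used
twice. The first is the product Fej\'er kernel $F_M$, a probability density with
$\tilde F_M(w)=\prod_j(1-|w_j|/M)_+$. The second is
\begin{equation}
h_N(y)=U_N^{-1/2}\sum_{\pw w\le N}\pw w^{2s-2s'}e^{i\langle w,y\rangle},
\qquad U_N=\sum_{\pw w\le N}\pw w^{4s-2s'},
\label{eq:h}
\end{equation}
where $w$ ranges over $\Z_*^{D-1}$. It is real, and
$\|h_N\|_{L^1}\le\|h_N\|_{L^2}\le\|h_N\|_{H^{s'}}=1$. Below, $c>0$ is a
sufficiently small constant.

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
By Corollary \ref{cor:upper} and the reductions in Section \ref{sec:setup}, it
suffices to bound from below the risk for $\|p\|_{H^s}^2$ from $2n$
observations. We use Le Cam's method in the following form
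\citep[Chapter 2]{tsybakov}. Suppose a functional is constant under each of two
priors, with values differing by $\delta$. If the $\chi^2$ divergence between the
resulting laws of the data is at most $C$, then the minimax MSE is at least
$c_C\delta^2$, with $c_C>0$.

{\bf (a) The parametric term.} Take $p=1+t\prod_j\cos x_j$ with $t=c$ and with
$t=c+n^{-1/2}$. The divergence is $O(1)$, and the values differ by order
$n^{-1/2}$. So $\mathcal R_n\gtrsim1/n$.

{\bf (b) A slab, for $r<2$.} Let $N=N_n$ and $b=\min\{1,(B-1)/2\}$. Fix a smooth
nonzero $g:\R\to[-1,1]$ supported in $[-1,1]$. For $0\le t\le1$, define
\[
p_t(x)=1-\frac{bN^{1/r-1}}\pi+bN^{1/r}1_{\{|x_1|\le1/N\}}\Big(1+t\,g(Nx_1)\prod_{j\ge2}\cos x_j\Big).
\]
The slab has measure $1/(\pi N)$, so $p_t$ is a density with
$\|p_t\|_{L^r}\le1+2b\le B$. Since $p_0$ depends only on $x_1$, it has no spectrum
in $\Z_*^D$. The $k$-th Fourier coefficient of $g(N\cdot)$ is
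$\hat g(k/N)/(2\pi N)$, where $\hat g$ is the Fourier transform on $\R$.
Convergence of Riemann sums gives
\[
\|p_t\|_{H^\sigma}^2\asymp t^2N^{2/r+2\sigma-1},\qquad\sigma\in\{s,s'\}.
\]
Choose $t=cN^{1/2-1/r-s'}\le c$. Then $p_t\in\Pc_r$ and
$\|p_t\|_{H^s}^2\asymp c^2\e_n$, while $\|p_0\|_{H^s}=0$. Moreover,
\[
\int\frac{(p_t-p_0)^2}{p_0}\le t^2N^{1/r-1}=\frac{c^2}n.
\]
The divergence for $2n$ observations is at most $e^{2c^2}-1$. Hence
$\mathcal R_n\gtrsim\e_n^2$.

{\bf (c) The critical case.} Let $M=\lfloor n^{1/((D-1)(2s'+1))}\rfloor$,
$N=M/2$, $h=h_N$ and $t=c/\sqrt n$. Define the densities
\[
p_\pm(x)=\tfrac12F_M(y)(1\pm t\cos x_D)+c\big(|h(y)|+h(y)\cos x_D\big)+\tfrac12-c\|h\|_{L^1}.
\]
Only the term $(ch\pm tF_M/2)\cos x_D$ contributes to their seminorms. Since
$\|F_M\|_{H^{s'}}^2\le(2M^{2s'+1})^{D-1}\lesssim n$, both lie in $\Pc_1$. From
$p_-\ge F_M/4$ we get $\int(p_+-p_-)^2/p_-\le4t^2$, so the divergence for $2n$
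observations is bounded.

Here $4s-2s'=-1$, so $U_N\asymp(\log n)^{D-1}$ by \eqref{eq:count}. Also
$\tilde F_M\ge2^{1-D}$ on the spectrum of $h$. Therefore
\[
\|p_+\|_{H^s}^2-\|p_-\|_{H^s}^2=ct\,\langle h,F_M\rangle_{H^s}\ge2^{1-D}ct\sqrt{U_N},
\]
which gives $\mathcal R_n\gtrsim(\log n)^{D-1}/n$.

{\bf (d) Random signs, for $r\ge2$.} Let $N=N_n$, and let
$k\asymp N(\log N)^{D-1}$ be the number of $z\in\Z_*^D$ with $\pw z\le N$. For
independent uniform signs $\omega_z$, put
\[
p_\omega=1+a\sum_{z\in\Z_*^D,\ \pw z\le N}\omega_ze_z,\qquad a^2=c^2N^{-2s'}/k.
\]
Then $\|p_\omega\|_{H^{s'}}\le c$. The value $\|p_\omega\|_{H^s}^2$ does not depend
on $\omega$, and it is of order $c^2\e_n$ by \eqref{eq:count}. Let $\Omega$ be the
event $\|p_\omega-1\|_\infty\le b_0:=\min\{1,B-1\}$, on which $p_\omega\in\Pc_r$.

Since $\sum_ze_z(x)^2=k$, Hoeffding's inequality bounds the probability that
$|p_\omega(x)-1|>b_0/2$ by $2\exp(-b_0^2N^{2s'}/(8c^2))$. The Lipschitz constant of
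$p_\omega$ is at most polynomial in $N$. A union bound over a grid of polynomial
size shows $\Pr(\Omega)\to1$.

Compare the uniform density with the prior conditioned on $\Omega$. For
$\omega,\omega'\in\Omega$, we have
$0\le\int p_\omega p_{\omega'}=1+a^2\langle\omega,\omega'\rangle$. Thus, with
independent unconditioned signs on the right,
\[
1+\chi^2\le\Pr(\Omega)^{-2}\,\E e^{2na^2\langle\omega,\omega'\rangle}
\le\Pr(\Omega)^{-2}e^{2n^2a^4k}.
\]
By \eqref{eq:N}, $n^2a^4k\asymp c^4$. Hence $\mathcal R_n\gtrsim\e_n^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ustat}]
The upper bound follows from \eqref{eq:bias} and Theorem \ref{thm:variance} with
$N=(n/(\log n)^{D-2})^{1/(2s'+1)}$.

For the lower bound, let $K$ have worst-case MSE $\delta^2$, which is positive by
Theorem \ref{thm:minimax}. The class and the functional are invariant under
applying the same map $x\mapsto\pm x+t$ to both samples. By Jensen's inequality,
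averaging $K$ over these maps does not increase its worst-case MSE. So we may
assume $K(x,x')=\kappa(x-x')$, with $\kappa$ bounded, real and even.

The bias at $p=q=1$ gives $|\tilde\kappa(0)|\le\delta$. For $z\in\Z_*^D$, the bias
at $p=q=1+c\pw z^{-s'}\cos\langle z,x\rangle$ is
\[
\tilde\kappa(0)+\tfrac{c^2}2\pw z^{-2s'}\big(\tilde\kappa(z)-\pw z^{2s}\big).
\]
This is also at most $\delta$ in modulus. Consequently,
\begin{equation}
\tilde\kappa(z)\ge\tfrac12\pw z^{2s}\quad\text{whenever}\quad
\pw z\le N:=\big(c^2/(8\delta)\big)^{1/(2(s'-s))}.
\label{eq:forced}
\end{equation}
If $N<2$, then $\delta\gtrsim1$ and we are done. Otherwise, let $h=h_N$ and
\[
q(x)=1-c\|h\|_{L^1}+c\big(|h(y)|+h(y)\cos x_D\big),\qquad p(x)=F_M(y).
\]
Both densities lie in $\Pc_1$ for every $M$. The function $\kappa*q$ is
continuous. On $\{y=0\}$ it equals a constant plus $c\Lambda\cos x_D$, where, by
\eqref{eq:h} and \eqref{eq:forced},
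\[
\Lambda=\sum_w\tilde\kappa(w,1)\tilde h(w)\ge\tfrac12\sqrt{U_N}.
\]
The conditional mean of the estimator given $X_1,\dots,X_n$ is
$n^{-1}\sum_i(\kappa*q)(X_i)$. Hence $\delta^2\ge n^{-1}\Var_p[(\kappa*q)(X)]$. As
$M\to\infty$, $F_M$ converges weakly to the point mass at $y=0$, and so
\[
\delta^2\ge\frac{c^2\Lambda^2}{2n}\gtrsim\frac{N^{4s-2s'+1}(\log N)^{D-2}}n.
\]
Since $\delta^2\asymp N^{4(s-s')}$, we obtain $N^{2s'+1}(\log N)^{D-2}\lesssim n$.
This forces $N\lesssim(n/(\log n)^{D-2})^{1/(2s'+1)}$, which is the required
bound on $\delta^2$.
\end{proof}

\section{Proof of Distance and Testing Rates}
\label{app:distance}

Put $\delta=\|p-q\|_{H^s}$, $\theta=\theta_p-\theta_q$, $N=N_n$ and $\e=\e_n$. Then
$|\theta|\le2L$ and $0\le\delta^2-\theta^TQ\theta\lesssim\e$. For the upper bound
we may assume $r\le2$. Take three disjoint parts of size $\lfloor n/3\rfloor$ from
each sample. The first parts define $\hat\nu$. The second and third parts give
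two independent copies $u,v$ of $\overline\Phi_X-\overline\Phi_Y$. Set
$\hat M=u^TAv$, with $A=A_0$ if $r>1$ and $A=A_{\hat\nu}$ if $r=1$. We claim that
\begin{equation}
\E[(\hat M-\delta^2)^2]\lesssim\e^2+\e\delta^2.
\label{eq:local}
\end{equation}

For $r>1$, the bias is $O(\e)$, and Appendix \ref{app:variance} bounds the trace
in \eqref{eq:var} by $O(\e^2)$. The first two steps of \eqref{eq:linear}, applied
to $p-q$, give
$\theta^TA_0\Gamma A_0\theta\lesssim N^{2s+1/r}\delta^2/n\le\e\delta^2$.

For $r=1$, the conditional bias is $O(\e+\sqrt\e\,\delta)$ by \eqref{eq:d2}, and
the trace is controlled by \eqref{eq:trace}. By \eqref{eq:d1}, \eqref{eq:d2} and
the first bound in \eqref{eq:pilot},
\[
\E[\theta^TA\Gamma A\theta]\lesssim\big(\e+\E\|Q^{1/2}\Delta Q^{1/2}\|_F\big)\,\theta^TQ\theta\lesssim\e\delta^2.
\]
This proves \eqref{eq:local}.

Let $\hat\delta=\max\{\hat M,0\}^{1/2}$. Then $(\hat\delta-\delta)^2$ is at most
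$|\hat M-\delta^2|$, and also at most $(\hat M-\delta^2)^2/\delta^2$ if $\delta>0$.
Using the first bound when $\delta^2\le\e$ and the second otherwise gives
$\E[(\hat\delta-\delta)^2]\lesssim\e$. By Markov's inequality, for large $C$ the
test rejecting when $\hat\delta>C\sqrt\e$ has total error at most $\eta$ at
separation $2C\sqrt\e$.

For the lower bounds, use constructions (b) and (d) of Appendix
\ref{app:lower}, with $q=p_0$ and $q=1$, respectively. One hypothesis has $p=q$.
Under the other, $\|p-q\|_{H^s}$ is a fixed number of order $c\sqrt\e$. The
$\chi^2$ divergence can be made arbitrarily small by taking $c$ small and then
$n$ large. Le Cam's method gives the bound for estimation. The two errors of any
test sum to at least $1-\sqrt{\chi^2}$, which gives the bound for testing. \qed

\end{document}
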